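# Rounding drift and dry friction in regularized coordinate minimization with application to quantized image compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks why a proximal term, which vanishes at every fixed point and does not penalize the size of the variables, can lower the bit rate of quantized matrix factorization. We compute the scaling limit of the regularized algorithm RQMF on random low-rank $m\times n$ matrices $Y$, with $m/n\to r>1$, whose factors have entries of order $q\to\infty$. Rounding transfers scale from the short factor to the tall one over order $q^2$ iterations, and the proximal term opposes this flow as dry friction. In rank one the limit holds uniformly in time and has a sharp threshold: without regularization, the algorithm improves on the rounded SVD by a constant factor exactly when $(m-n)^2$ asymptotically exceeds $24\|Y\|\log n$. For larger matrices we obtain the flow in every fixed rank. Then we show that the flow costs more in entropy than it saves in distortion. At equal bit rate, the unregularized flow ends up worse than its own initialization by the factor $2r^{r/(r+1)}/(r+1)$, and an explicit amount of regularization removes this loss.

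## I. Introduction

Quantized matrix factorization (QMF) represents a data matrix, for example the patches of an image, as a product of two bounded integer matrices, which are then entropy coded. Ashtari et al. [2] compute the factors by cyclic coordinate minimization, starting from the rounded singular value decomposition (SVD). Lupu, Samoila, Florea and Necoara [1] add a proximal term to each subproblem, obtaining the RQMF algorithm. They tune this term on the empirical premise that stronger regularization gives factors of lower entropy. This calls for an explanation, because the term only measures the distance to the previous iterate.

The available theory gives descent, convergence and stationarity bounds [1]–[3]. Since every feasible point of QMF is isolated, and hence stationary, such bounds do not say where the iterates go or when they arrive. The best rescaling of the factors has been studied as a static problem, for dithered quantization in [4] and for rank-one floating-point matrices in [5]. The closest dynamical results concern real variables: a small ridge penalty balances the factors of alternating least squares slowly [6], and minibatch noise balances those of stochastic gradient descent [7]. The idea that fine oscillations or a lattice can produce friction and pinning comes from materials science and minimizing movements [8], [9]. None of these results covers RQMF, whose rounding errors are deterministic functions of the data and of the whole past trajectory.

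*Contributions.* We determine the trajectory of RQMF in a high-resolution random model, without any independence assumption on the rounding errors. To our knowledge, no scaling limit was known for this algorithm, even without regularization. The results are as follows:

- In rank one, we find the limiting trajectory and its stopping point. These come from three forces: a drift due to rounding, a friction due to regularization, and a pinning force due to finite size (Theorem 1).
- In any fixed rank, we prove the drift for matrices of size polynomial in $q$. We prove the drift with friction for sign-symmetric laws when the size tends to infinity first (Theorem 2).
- We compute the entropy along the trajectory. This proves the premise of [1] within the model and quantifies the gain at equal bit rate (Theorem 3).

*Notations.* The function $\operatorname{round}$ breaks ties away from zero, so it is odd and nondecreasing. We put $\psi(y)=\operatorname{round}(y)-y$, and $[y]_{\mathbb Z_{[\alpha,\beta]}}$ is $\operatorname{round}(y)$ clamped to $[\alpha,\beta]$. Functions, products, inequalities and the median $\operatorname{med}$ act entrywise on vectors, and $\langle x\rangle$ is the average of the entries of $x$. The norm $\|\cdot\|$ is Euclidean or spectral, $\iota_i$ is the $i$th unit vector, and logarithms are natural. We write $\varepsilon=\sqrt{(\log n)/n}$. Estimates with $O$ and $o$ hold on an event of probability tending to one, uniformly in the iteration counter and the displayed parameters.

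*Content.* Section II introduces the model and the algorithm and analyzes rank one. Section III treats arbitrary rank, while Section IV derives the consequences for compression.

## II. Scaling limit of regularized coordinate minimization

### A. Problem formulation

We consider the QMF problem

$$
F^*=\min_{U\in\mathbb Z_{[\alpha,\beta]}^{m\times d},\;V\in\mathbb Z_{[\alpha,\beta]}^{n\times d}}\tfrac12\|Y-UV^T\|_F^2,\qquad Y=q^2AB^T+W, \tag{1}
$$

where $d$ is fixed and $W$ is a perturbation. We take $\beta=-\alpha=\lceil Lq\rceil$, where the constant $L$ is large in terms of $r$ and the supports below.

**Assumption 1.** (i) The rows of $A$ and $B$ are mutually independent copies of random vectors $\mathsf a$ and $\mathsf b$ in $\mathbb R^d$, respectively. These have compactly supported $C^\infty$ densities, and

$$
\mathbb E\,\mathsf a\mathsf a^T=\mathbb E\,\mathsf b\mathsf b^T=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad \sigma_1>\dots>\sigma_d>0.
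$$

(ii) As $n\to\infty$, we have $m/n\to r\in(1,\infty)$, $q\to\infty$ and $q\log n=o(n)$. The regularization parameters $M_u,M_v\ge0$ have finite limits

$$
\lambda_u=\lim \frac{M_u}{nq},\qquad \lambda_v=\lim \frac{M_v}{mq}.
$$

We write $\bar a_i=\mathbb E|\mathsf a_i|$ and $\bar b_i=\mathbb E|\mathsf b_i|$. For iterates $U_k,V_k$ with columns $u_k^{(i)},v_k^{(i)}$, the *balance* of component $i$ and the *distortion* are

$$
w_k^{(i)}=\frac{\|u_k^{(i)}\|/\sqrt m}{\|v_k^{(i)}\|/\sqrt n},\qquad D_k=\tfrac12\|q^2AB^T-U_kV_k^T\|_F^2 .
$$

### B. The RQMF algorithm

We study the algorithm of [1], with the singular values split equally as in [2].

> **Algorithm 1 (RQMF).** From the rank-$d$ truncated SVD $\tilde U\tilde\Sigma\tilde V^T$ of $Y$, obtain $U_0,V_0$ by rounding and clamping $\tilde U\tilde\Sigma^{1/2},\tilde V\tilde\Sigma^{1/2}$. In each iteration, update for $i=1:d$
>
> $$
> u^{(i)}\leftarrow\left[\frac{x+\mu u^{(i)}}{1+\mu}\right]_{\mathbb Z_{[\alpha,\beta]}},\quad x=\frac{\big(Y-\sum_{j\ne i}u^{(j)}(v^{(j)})^T\big)v^{(i)}}{\|v^{(i)}\|^2},\quad \mu=\frac{M_u}{\|v^{(i)}\|^2}. \tag{2}
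> $$
>
> Then update the columns of $V$ in the same way, using $Y^T$, $M_v$ and the new $U$.

Step (2) minimizes the objective plus $\frac{M_u}2\|u-u^{(i)}\|^2$ over one column. The initial balance will be close to $\omega_0:=r^{-1/2}$. The next lemma shows that, for small moves, the proximal term acts as a dead zone. This is a discrete play operator in the sense of hysteresis theory [10].

**Lemma 1.** If $u\in\mathbb Z$, $c\ge0$ and $|x-u|<3/2$, then

$$
\operatorname{round}\Big(\frac{x+2cu}{1+2c}\Big)=\operatorname{med}\big(\operatorname{round}(x-c),\,u,\,\operatorname{round}(x+c)\big).
$$

*Proof.* Both sides belong to $\{u-1,u,u+1\}$. With $z=(x+2cu)/(1+2c)$, we have $z-(u\pm\frac12)=(x\mp c-(u\pm\frac12))/(1+2c)$. Hence the two sides exceed $u$ simultaneously and fall below $u$ simultaneously. ∎

### C. Averaging of the rounding errors

We need estimates that are uniform over all scales the algorithm might visit. Consider uniformly bounded functions $f_z$ on the support of $\mathsf a$, where the parameter $z$ has fixed dimension and norm at most $n^{O(1)}$. Call the family *regular* if there is a constant $C$ with the following property. For each $z$ there is a set $N_z$ of probability at most $1/n$ such that $|f_{z'}-f_z|\le1/n$ outside $N_z$ whenever $\|z'-z\|\le n^{-C}$.

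All families below are regular. They are built from polynomials, roundings and indicators of intervals, with $O(q)$ jump points, and every argument of a discontinuous function has a bounded density. One takes for $N_z$ the set where some argument is within $n^{-3}$ of a jump point.

**Lemma 2.** For a regular family and the rows $a_p$ of $A$, uniformly in $z$,

$$
\frac1m\sum_{p=1}^m f_z(a_p)-\mathbb Ef_z(\mathsf a)=O\Big(\varepsilon\sqrt{\mathbb Ef_z(\mathsf a)^2}+\varepsilon^2\Big).
$$

*Proof.* Take an $n^{-C}$-net of polynomial cardinality. Bernstein's inequality and a union bound give the estimate on the net. They also show that the set $N_z$ of each net point contains $O(\log n)$ rows. Passing from a net point to a neighbor then changes the empirical mean, the mean and the second moment by $O(\varepsilon^2)$. ∎

The expectations follow from a classical argument of high-resolution quantization, see [11].

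**Lemma 3.** Let $h$ be measurable and $\mathbb Z^d$-periodic almost everywhere, with $|h|=O(1)$ and mean $\bar h$.

(i) For a fixed polynomial $P$ and $G$ in a compact set of invertible matrices, $\mathbb E[P(\mathsf a)h(qG^T\mathsf a)]=\bar h\,\mathbb EP(\mathsf a)+O(q^{-10})$.

(ii) For $d=1$ and $t$ in a compact subset of $(0,\infty)$, $\mathbb E[|\mathsf a|\,h(tq|\mathsf a|)]=\bar h\,\mathbb E|\mathsf a|+O(q^{-2})$.

*Proof.* (i) Weight the law of $\mathsf a$ by $P$ and map it to the torus by $qG^T$. By smoothness, the image has Fourier coefficients $O((q\|j\|)^{-10-d})$ for $j\ne0$. Its density is therefore constant up to $O(q^{-10})$.

(ii) Integrate by parts twice on $[0,\infty)$, using periodic primitives of $h-\bar h$ with mean zero. The first boundary term vanishes because of the factor $|\mathsf a|$. ∎

Both lemmas apply equally to $B$. Note that $\psi$ has mean $0$ and $\psi^2$ has mean $1/12$.

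### D. Convergence analysis in rank one

In this subsection Assumption 1 holds with $d=1$ and $W=0$. We normalize $\sigma_1=1$, write $Y=q^2ab^T$, and assume that

$$
\kappa=\lim q^2\varepsilon^2=\lim\frac{q^2\log n}{n}\in[0,\infty]
$$

exists. Changing the sign of a row or column of $Y$ only changes the corresponding sign in the iterates. We therefore replace $a,b$ by $|a|,|b|$. Put $\delta=q^{-2}+\varepsilon/q=o(1/q)$ and

$$
\hat u(t,c)=\operatorname{round}(tqa+c),\qquad S(u)=\frac{q\,a^Tu}{\|u\|^2},\qquad Z_a(t)=\langle a\,\psi(tqa)\rangle .
$$

Define $\hat v(s,c)$, $T(v)$ and $Z_b(s)$ in the same way from $b$. The functions $y\psi(tqy)$ and $\psi(tqy)^2$ are even, so Lemma 3(i) still applies to them.

Call an integer vector $u$ *$t$-admissible* if $\hat u(t,-C_0/q)\le u\le\hat u(t,C_0/q)$, and similarly for $v$. Here $C_0$ is a large constant depending only on $\lambda_u,\lambda_v,r$. The next lemma describes the response of one factor to the other.

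**Lemma 4.** The following statements, and their analogues for $b$, hold for $t,t'$ in a compact subset of $(0,\infty)$ and $|c|\le C_0/q$.

(i) $Z_a(t)=O(q\delta)$. If $|t-t'|=o(1/q)$, then $Z_a(t)-Z_a(t')=o(q\delta)$.

(ii) We have

$$
\log\big(tS(\hat u(t,c))\big)=-\frac1{12q^2t^2}-\frac{\bar ac+Z_a(t)}{qt}+o(\delta).
$$

(iii) If $u$ is $t$-admissible and $e=u-tqa$, then $tS(u)=1+O(\delta)$, $\langle ae\rangle=o(1)$ and $\langle e^2\rangle=\frac1{12}+o(1)$.

(iv) If $u$ is $t$-admissible, $u'$ is $t'$-admissible, $t\le t'$ and $u\le u'$, then $S(u)\ge S(u')$.

*Proof.* The first bound in (i) follows from Lemmas 2 and 3. We have $|\psi(y)-\psi(y')|=|y-y'|$ unless $y$ is within $|y-y'|$ of $\mathbb Z+\frac12$. Thus the summands of $Z_a(t)-Z_a(t')$ have second moment $o(1)$, and the same lemmas give the second bound.

For (ii), let $u=\hat u(t,c)$, so that $e=u-tqa=c+\psi(tqa+c)$. The entries of $a(\psi(tqa+c)-\psi(tqa))$ have mean $O(q^{-2})$ by Lemma 3(ii), and second moment $O(1/q)$. Hence

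$$
\langle ae\rangle=\bar ac+Z_a(t)+o(q\delta).
$$

Since $|\psi|$ is 1-Lipschitz, $|e|=|\psi(tqa)|+O(1/q)$ entrywise, so $\langle e^2\rangle=\frac1{12}+o(1)$. Now (ii) follows from

$$
tS(u)=1-\frac{tq\langle ae\rangle+\langle e^2\rangle}{\langle u^2\rangle},\qquad \langle u^2\rangle=t^2q^2(1+o(1)).
$$

Next, $S$ is nonincreasing on the set of integer vectors with $\|u-tqa\|_\infty\le2/3$. Indeed, these vectors are nonnegative and satisfy $S(u)=(1+o(1))/t$. Raising $u_p$ by one adds $qa_p$ to the numerator of $S$ and $2u_p+1$ to its denominator, and

$$
\frac{qa_p}{2u_p+1}\le\frac{u_p+2/3}{t(2u_p+1)}\le\frac2{3t}<S(u).
$$

Comparison with $\hat u(t,\pm C_0/q)$ now gives the first two claims of (iii). The third follows from the entrywise estimate of $|e|$ above. Finally, (iv) follows from (iii) when $t'-t$ exceeds a large multiple of $\delta$. Otherwise both vectors are within $2/3$ of $tqa$ entrywise, and monotonicity applies. ∎

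The initial point is $u_0=\hat u(t_0,0)$, $v_0=\hat v(s_0,0)$, where $t_0=1/s_0=(\|b\|/\|a\|)^{1/2}\to r^{-1/4}$. For $k\ge1$, put $t_k=T(v_{k-1})$ and $s_k=S(u_k)$. The vectors $x$ in the two updates of iteration $k$ are then $t_kqa$ and $s_kqb$. Define $I=[r^{-1/4}/2,\,2]$ and

$$
\varphi_0(t)=\frac{t^{-2}-t^2}{12},\qquad \varphi(t)=\varphi_0(t)-\frac{\lambda_u\bar a\,t+\lambda_v\bar b/t}{2},\qquad \xi(t)=q\Big(\frac{Z_a(t)}t-tZ_b(1/t)\Big).
$$

Because of the dead zone, $t_{k+1}$ is not a function of $t_k$. The next lemma controls this memory by one-sided comparisons.

**Lemma 5.** Suppose $t_0,\dots,t_k\in I$. Then, for $j\le k$, the vector $u_j$ is $t_j$-admissible, $v_j$ is $s_j$-admissible, and both $t_js_j$ and $s_jt_{j+1}$ are $1+O(\delta)$. Moreover, the following inequalities hold up to errors $o(1+q\varepsilon)$.

(a) If $k\ge1$, then $q^2\log(t_{k+1}/t_k)\ge\varphi(t_k)+\xi(t_k)$.

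(b) If $t\in I$, $t\ge\max_{j\le k}t_j$ and $t\ge(1+q^{-1/2})t_0$, then $q^2\log(t_{k+1}/t)\le\varphi(t)+\xi(t)$.

(c) If $t\in I$, $t\le\min_{j\le k}t_j$ and $t\le(1-q^{-1/2})t_0$, then $q^2\log(t_{k+1}/t)\ge\varphi_0(t)+\xi(t)$.

*Proof.* The first assertions hold for $j=0$ by Lemma 4(iii). If they hold for $j-1$, then $t_j-t_{j-1}=O(\delta)$, so $\|t_jqa-u_{j-1}\|_\infty\le\frac12+o(1)$. Clamping is inactive, and Lemma 1 gives

$$
u_j=\operatorname{med}\big(\hat u(t_j,-c_j),u_{j-1},\hat u(t_j,c_j)\big),\qquad c_j=\frac{M_u}{2\|v_{j-1}\|^2}=\frac{\lambda_ut_j^2+o(1)}{2q}. \tag{3}
$$

Thus $u_j$ is admissible and $t_js_j=1+O(\delta)$. In the same way,

$$
v_j=\operatorname{med}\big(\hat v(s_j,-c_j'),v_{j-1},\hat v(s_j,c_j')\big),\qquad c_j'=\frac{\lambda_vs_j^2+o(1)}{2q}, \tag{4}
$$

which completes the induction. Whenever $ts=1+O(\delta)$, Lemma 4(i)–(ii) yields

$$
q^2\log\frac{sT(\hat v(s,c'))}{tS(\hat u(t,-c))}=\varphi_0(t)-\frac{q\bar ac}{t}-q\bar bc't+\xi(t)+o(1+q\varepsilon). \tag{5}
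$$

(a) We have $u_k\ge\hat u(t_k,-c_k)$ and $v_k\le\hat v(s_k,c_k')$. By Lemma 4(iv), $s_k\le S(\hat u(t_k,-c_k))$ and $t_{k+1}\ge T(\hat v(s_k,c_k'))$. Apply (5).

(b) Let $\theta=o(1)$ bound the absolute values of the $o(1)$ terms in (3) and (4). Put $c=(\lambda_ut^2-\theta)/(2q)$ and $c_0=0$. We claim that $\hat u(t_j,-c_j)\le\hat u(t,-c)$ for $0\le j\le k$.

If $t_jqa_p<1/4$, the left entry is zero and the right entry is nonnegative. Otherwise $(t-t_j)qa_p\ge(t-t_j)/8\ge c-c_j$. The last inequality holds for $j\ge1$ because $c-c_j\le2\lambda_u(t-t_j)/q$. It holds for $j=0$ because $t-t_0\ge t_0q^{-1/2}$. This proves the claim.

By (3) and induction, $u_j\le\hat u(t,-c)$ for $j\le k$. Hence $s_j\ge s:=S(\hat u(t,-c))$ for $1\le j\le k$. Also $s_0=1/t_0\ge(1+\frac12q^{-1/2})s$.

Put $c'=(\lambda_vs^2-\theta)/(2q)$. For $j\ge1$ we have $c'\le c_j'$, and so $\hat v(s_j,c_j')\ge\hat v(s,c')$. Splitting the entries according to whether $sqb_p<1/4$ gives $v_0\ge\hat v(s,c')$ as well. By (4), $v_k\ge\hat v(s,c')$, so $t_{k+1}\le T(\hat v(s,c'))$. Apply (5).

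(c) By (3), $u_j\ge\hat u(t,0)$ for $j\le k$. Hence $s_j\le s:=S(\hat u(t,0))$ for $1\le j\le k$. The same holds for $j=0$ because of the gap between $t$ and $t_0$. By (4), $v_k\le\hat v(s,0)$. Apply Lemma 4(iv) and (5) with $c=c'=0$. ∎

It remains to understand the random force $\xi$. Put $\Pi(t)=\sqrt{(t^2+t^{-2}/r)/12}$. The next lemma shows that, at the critical size, $\xi$ is negligible on average but has peaks of height $\sqrt\kappa\,\Pi$ in every interval.

**Lemma 6.** (i) If $\kappa<\infty$, then $|\xi|\le\sqrt\kappa\,\Pi+o(1)$ on $I$ and $\int_I|\xi|=o(1)$. Moreover, $\xi$ varies by $o(1)$ on intervals of length $o(1/q)$.

(ii) If $\kappa>0$, every fixed nondegenerate subinterval of $I$ contains points $t^\pm$ with $\pm\xi(t^\pm)\ge(1-o(1))q\varepsilon\,\Pi(t^\pm)$.

*Proof.* The variable $\xi(t)$ is a sum of $m+n$ independent terms of size $O(q/n)$. By Lemma 3, its mean is $O(q^{-9})$ and its variance is $(1+o(1))q^2\Pi(t)^2/n$.

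(i) The variance tends to zero, which gives the integral bound by Markov's inequality. The bound on the variation follows from Lemma 4(i). For fixed $\eta>0$, Bernstein's inequality gives

$$
\mathbb P\big(|\xi(t)-\mathbb E\xi(t)|>(1+\eta)q\varepsilon\Pi(t)\big)\le n^{-(1+\eta)^2/2+o(1)}.
$$

A grid of mesh $1/(q\log n)$ has at most $n^{1/2+o(1)}$ points. Take a union bound over it and use the bound on the variation.

(ii) Fix a small $\eta>0$. Choose $N=\lfloor n^{1/2-3\eta}\rfloor$ points in the subinterval, with spacing $n^{-1/2+2\eta}$. Distinct points satisfy $|t-t'|\to0$ and $q|t-t'|\to\infty$, uniformly.

We claim that $\mathbb E[\mathsf a^2\psi(tq\mathsf a)\psi(t'q\mathsf a)]=o(1)$. By Lemma 3(i) and Cauchy–Schwarz, we may replace $\psi$ by a fixed Fourier partial sum at an arbitrarily small cost. The resulting frequencies are $q(jt+j't')$, with $j,j'$ bounded and nonzero. They tend to infinity in absolute value, whether or not $j+j'=0$. The Riemann–Lebesgue lemma proves the claim. The same argument applies to $\mathsf b$ at $1/t,1/t'$. Thus the $N$ standardized values of $\xi$ have pairwise correlations $o(1)$.

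We use two published facts.

- Consider $\ell^{-1/2}$ times a sum of $\ell$ independent centered vectors in $\mathbb R^N$ with uniformly bounded entries. If its coordinates have unit variance, its probabilities of hyperrectangles differ from those of the centered Gaussian with the same covariance by $O((\log^7(N\ell)/\ell)^{1/6})$ [12, Proposition 2.1].
- The maximum of $N$ jointly Gaussian standard variables with correlations at most $\rho\in[0,1)$ stochastically dominates $\sqrt\rho\,X_0+\sqrt{1-\rho}\max_{1\le j\le N}X_j$, where the $X_j$ are independent standard Gaussians [13].

Consequently, the largest standardized value is at least $(1-o(1))\sqrt{(1-6\eta)\log n}$. The same holds for $-\xi$. Let $\eta\to0$. ∎

We can now state the first main result. Define

$$
\Phi(w)=\frac{1-w^2}{6}-\sqrt w\,(\lambda_u\bar a\,w+\lambda_v\bar b),
$$

and let $\omega$ solve $\omega'=\max(\Phi(\omega),0)$ with $\omega(0)=\omega_0$. For $\kappa<\infty$, let $\omega_*\in(0,1]$ solve

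$$
\Phi(w)=\sqrt{\frac\kappa3\,w\Big(w^2+\frac1r\Big)}. \tag{6}
$$

The solution exists and is unique, since the difference of the two sides decreases strictly from $1/6$ at $w=0$ to a nonpositive value at $w=1$. For $\kappa=\infty$, put $\omega_*=0$. Finally, let $\omega_\infty=\max(\omega_0,\omega_*)$.

**Theorem 1.** Let Assumption 1 hold with $d=1$, $\sigma_1=1$, $W=0$ and $q^2\log n/n\to\kappa\in[0,\infty]$. Then, in probability,

$$
\sup_{k\ge0}\big|w_k-\min\big(\omega(k/q^2),\omega_\infty\big)\big|\to0 .
$$

Moreover, uniformly in $k$,

$$
D_k=\frac{mnq^2}{24}\Big(w_k+\frac1{w_k}+o(1)\Big),\qquad F^*=\frac{mnq^2}{12}(1+o(1)). \tag{7}
$$

*Proof.* Put $t_*=\sqrt{\omega_*}$ and $t_\infty=\sqrt{\omega_\infty}$. Since $\Phi(t^2)=2t^2\varphi(t)$, equation (6) says that $\varphi(t_*)=\sqrt\kappa\,\Pi(t_*)$. For finite $\kappa$, the function $\varphi-\sqrt\kappa\,\Pi$ is positive before $t_*$ and negative after it. Fix a small $\eta>0$.

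*Barriers.* By Lemma 6, there are a constant $c>0$ and points

$$
\overline t\in[t_\infty+\eta/2,\;t_\infty+\eta],\qquad \underline t\in[r^{-1/4}-\eta,\;r^{-1/4}-\eta/2]
$$

such that

$$
\varphi(\overline t)+\xi(\overline t)\le-c(1+q\varepsilon),\qquad \varphi_0(\underline t)+\xi(\underline t)\ge c(1+q\varepsilon).
$$

Here we use part (i) if $\kappa=0$ and part (ii) otherwise. Lemma 5(b)–(c) and induction give $t_k\in[\underline t,\overline t]\subset I$ for all $k$. Admissibility gives $w_k=t_k^2+o(1)$. This proves the first assertion when $\omega_*\le\omega_0$.

*Motion.* Suppose $\omega_*>\omega_0$, so that $\kappa<\infty$ and $\delta=O(q^{-2})$. Whenever $k\ge1$ and $t_k\le t_*-\eta$, Lemmas 5 and 6(i) place $q^2(t_{k+1}-t_k)$ between two positive constants. After $O(q^{3/2})$ iterations, and until $t_k$ first passes $t_*-\eta$, Lemma 5(b) therefore applies with $t=t_k$. During this period,

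$$
\log t_{k+1}-\log t_k=q^{-2}\big(\varphi(t_k)+\xi(t_k)+o(1)\big).
$$

The intervals $[t_k,t_{k+1})$ are disjoint and have length of order $q^{-2}$. Hence Lemma 6(i) gives

$$
q^{-2}\sum_k|\xi(t_k)|=O\Big(\int_I|\xi|\Big)+o(1)=o(1).
$$

By the discrete Gronwall inequality, $t_k^2=\omega(k/q^2)+o(1)$ up to that passage time. Afterwards $t_k$ stays in $[t_*-2\eta,t_*+\eta]$, because its steps are $O(\delta)$ and are positive below $t_*-\eta$. Since $\eta$ is arbitrary, the first assertion follows.

*Distortion.* For $u=tqa+e$ and $v=sqb+e'$, we have

$$
Y-uv^T=q^2(1-ts)ab^T-tq\,ae'^T-sq\,eb^T-ee'^T. \tag{8}
$$

For the iterates, the first and last terms have Frobenius norm $o(q\sqrt{mn})$. By Lemma 4(iii), the middle terms are asymptotically orthogonal, and their squared norms sum to $mnq^2(t^2+s^2+o(1))/12$. This gives $D_k$. Applying the same calculation to $\hat u(1,0),\hat v(1,0)$ bounds $F^*$ from above.

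For a global minimizer, choose $t,s$ so that $e\perp a$ and $e'\perp b$. The four terms in (8) are then orthogonal, so $ts=1+O(1/q)$. The box constraint bounds $|t|$ and $|s|$. After a common sign change, both lie in a compact subset of $(0,\infty)$. Now $\langle e^2\rangle\ge\langle\psi(tqa)^2\rangle=\frac1{12}+o(1)$, and likewise for $e'$. The inequality $t^2+s^2\ge2ts$ gives the lower bound. ∎

Thus RQMF ends at a factor $\frac12(\omega_\infty+1/\omega_\infty)$ from the optimal value. It is asymptotically optimal exactly when $\kappa=\lambda_u=\lambda_v=0$. Comparing the two sides of (6) at $\omega_0$ shows that it improves on its initialization by a constant factor exactly when

$$
m-n\;>\;6M_u\frac{\|u_0\|_1}{\|u_0\|^2}+6M_v\frac{\|v_0\|_1}{\|v_0\|^2}+\sqrt{24\,\|Y\|\log n}, \tag{9}
$$

in the sense that the ratio of the right side to the left has a limit below one. The left side is the drift, the next two terms are the friction, and the last is the pinning force. The friction is *dry*: in $\Phi$ it subtracts a force that does not depend on the speed. When (9) holds, obtaining any fixed fraction of the improvement takes $\Theta(q^2)$ iterations.

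## III. Quantized matrix factorization of arbitrary rank

For $d>1$ the columns interact, and the monotonicity used above is lost. We must show that they do not mix during order $q^2$ iterations. Define

$$
\Phi_i(w)=\frac{1-w^2}{6\sigma_i}-\frac{\sqrt w}{\sigma_i^2}(\lambda_u\bar a_iw+\lambda_v\bar b_i),\qquad \omega_i'=\max(\Phi_i(\omega_i),0),\quad\omega_i(0)=\omega_0 .
$$

This is the flow of Theorem 1 after replacing $q$ by $q\sqrt{\sigma_i}$ and normalizing the $i$th columns of $A$ and $B$. We consider two regimes.

**(P)** Assumption 1 holds, $q^4\log n=o(n)$, $\|W\|=o(n/q^2)$ and $M_u,M_v=o(n/q)$. This includes all fixed regularization parameters.

**(I)** Assumption 1(i) holds, and both laws are invariant under sign changes of individual coordinates. Also $M_u=\lambda_unq$ and $M_v=\lambda_vmq$. First $n\to\infty$, with $m/n\to r>1$ and $\|W\|=o(n)$, and then $q\to\infty$.

In regime (P), choose $\gamma_0=o(1/q)$ such that

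$$
q^{-2}\le\gamma_0,\qquad\varepsilon\le\gamma_0^2,\qquad\|W\|\le\gamma_0^3qn,\qquad M_u,M_v\le\gamma_0^3q^2n .
$$

Let $\gamma_0\le\gamma=o(1/q)$. We write $U=qAG+E$ and $V=qBH+E'$, denote the columns of $G,H,E$ by $g_j,h_j,e_j$, and put $Q=\mathrm{Id}-GH^T$. We maintain the following conditions.

- **(C1)** The diagonal entries of $G,H$ lie in $[r^{-1/4}/2,\,2r^{1/4}]$, their other entries are at most $\gamma$ in absolute value, and $\|Q\|=O(q^{-2})$.
- **(C2)** $u^{(j)}=\operatorname{round}(qAg_j+\rho_j+\zeta_j)$, with $\|\rho_j\|_\infty\le K\gamma$ and $\|\zeta_j\|\le K\gamma^3\sqrt n$. The analogous statement holds for $V$.
- **(C3)** The columns of $A^TE$ and $B^TE'$ have norm at most $K'\gamma^2n$.

**Lemma 7.** In regime (P), there are constants $K,K'$ with the following property. If (C1)–(C3) hold, then (C2) and (C3) still hold after updating $u^{(i)}$, with $g_i$ replaced by a vector

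$$
g_i^+=g_i+\frac{Q\iota_i}{h_{ii}}-\frac{g_{ii}\,\iota_i}{12q^2\sigma_ih_{ii}^2}+O(\gamma/q^2). \tag{10}
$$

The symmetric statement holds for $v^{(i)}$, with $Q^T$ in place of $Q$.

*Proof.* In (C2), only $O(\gamma^2n)$ entries of $\zeta_j$ exceed $\gamma^2$ in absolute value. At any other entry, $e_j=\psi(qAg_j)$ unless $qAg_j$ is within $2K\gamma$ of $\mathbb Z+\frac12$. By Lemmas 2 and 3, the integer vector $e_j-\psi(qAg_j)$ therefore has squared norm $O(\gamma n)$, and hence also $\ell_1$ norm $O(\gamma n)$. The same lemmas give

$$
E^TE/m=\mathrm{Id}/12+O(\gamma),\qquad E'^TE'/n=\mathrm{Id}/12+O(\gamma). \tag{11}
$$

Put $S_B=B^TB/n=\Sigma+O(\varepsilon)$. From (C3),

$$
\Gamma:=\frac{V^TV}{nq^2}=H^TS_BH+\frac{\mathrm{Id}}{12q^2}+O(\gamma/q^2),\qquad \frac{B^Tv^{(i)}}{nq}=S_Bh_i+O(\gamma/q^2).
$$

The vector $x$ in (2) is exactly

$$
x=qAg_i^+-\sum_{j\ne i}c_je_j+\frac{Wv^{(i)}}{\|v^{(i)}\|^2},\qquad c_j=\frac{\Gamma_{ji}}{\Gamma_{ii}},\qquad g_i^+:=g_i+\frac{B^Tv^{(i)}/(nq)-G\Gamma\iota_i}{\Gamma_{ii}} .
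$$

The last numerator is $QS_Bh_i-g_i/(12q^2)+O(\gamma/q^2)$. Since $S_Bh_i=\sigma_ih_{ii}\iota_i+O(\gamma)$ and $\Gamma_{ii}=\sigma_ih_{ii}^2+O(\gamma)$, we obtain (10).

*Condition (C2).* Put $y=qAg_i^+$. We have $\|x-u^{(i)}\|\le2\sqrt m$ and $\mu=O(\gamma^3)$. Hence the vector rounded in (2) is

$$
z=y-\sum_{j\ne i}c_je_j+\zeta,\qquad |c_j|\le C\gamma,\quad\|\zeta\|\le C\gamma^3\sqrt n .
$$

For large $n$, the constant $C$ does not depend on $K$, $K'$ or the constant in (C1). Since $\|e_j-\zeta_j\|_\infty\le1$, the choices

$$
\rho_i^+=-\sum_{j\ne i}c_j(e_j-\zeta_j),\qquad\zeta_i^+=\zeta-\sum_{j\ne i}c_j\zeta_j
$$

satisfy (C2) with any fixed $K\ge\max(1,2dC)$. The vector $y+\rho_i^+$ lies in the box, so clamping can be absorbed by shrinking entries of $\zeta_i^+$.

*Condition (C3).* Discard the $O(\gamma^2n)$ rows where $\zeta$ or some $\zeta_j$ exceeds $\gamma^2$ in absolute value. They contribute $O(\gamma^2n)$ to $A^Te_i^+$. Put $\tilde z=y-\sum_{j\ne i}c_j\psi(qAg_j)$. On the remaining rows, clamping is inactive and $\operatorname{round}(z)$ differs from $\operatorname{round}(\tilde z)$ by at most one. A difference is possible only in two cases:

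1. $\tilde z$ is within $\gamma^2$ of $\mathbb Z+\frac12$;
2. both $y$ and some $qAg_j$, $j\ne i$, are within $O(\gamma)$ of $\mathbb Z+\frac12$.

Indeed, if no $qAg_j$ is that close, then $z=\tilde z+\zeta$ on the row. If $y$ is not that close, both vectors round to $\operatorname{round}(y)$. By Lemmas 2 and 3, each case occurs on $O(\gamma^2n)$ rows.

Finally, the periodic function $\operatorname{round}\big(y_i-\sum_{j\ne i}c_j\psi(y_j)\big)-y_i$ of $(y_1,\dots,y_d)$ has mean zero, as one sees by integrating first in $y_i$. Lemmas 2 and 3 give

$$
A^T(\operatorname{round}(\tilde z)-y)=O((\varepsilon+q^{-10})n)=O(\gamma^2n).
$$

These constants depend on $K$ but not on $K'$. Thus (C3) holds when $K'$ is large enough. ∎

**Theorem 2.** In either regime (P) or (I), for every fixed $\bar\tau$ and uniformly for $k\le\bar\tau q^2$,

$$
w_k^{(i)}=\omega_i(k/q^2)+o(1),\qquad D_k=\frac{mnq^2}{24}\Big(\sum_{i=1}^d\sigma_i\Big(w_k^{(i)}+\frac1{w_k^{(i)}}\Big)+o(1)\Big). \tag{12}
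$$

In regime (I), the errors tend to zero in probability in the iterated limit.

*Proof.* We first describe the initialization. Put $S_A=A^TA/m$. The SVD of $AB^T$ reduces to that of $S_A^{1/2}S_B^{1/2}=\Sigma+O(\varepsilon)$, whose singular values are separated. Hence, for $W=0$ and a suitable choice of signs, the unrounded initial factors are $qAG_0$ and $qBH_0$, where

$$
G_0H_0^T=\mathrm{Id},\qquad G_0=(n/m)^{1/4}\,\mathrm{Id}+O(\varepsilon).
$$

The choice of signs is immaterial because (2) is odd. By the same separation, $W$ changes each initial column by $O(\|W\|/(q\sqrt n))$ in norm.

*Regime (P).* Conditions (C1) and (C2) hold initially with $\gamma=C_1\gamma_0$, for a constant $C_1$. Condition (C3) follows as in Lemma 7, with all $c_j=0$.

Updating $u^{(i)}$ replaces $Q$ by $Q-(g_i^+-g_i)h_i^T$. By (10), this resets column $i$ of $Q$ and changes the other columns by $O(\gamma/q^2)$. After all columns of $U$, respectively $V$, have been updated,

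$$
Q=\operatorname{diag}\Big(\frac{g_{ii}}{12q^2\sigma_ih_{ii}}\Big)+O(\gamma/q^2),\quad\text{respectively}\quad Q=\operatorname{diag}\Big(\frac{h_{ii}}{12q^2\sigma_ig_{ii}}\Big)+O(\gamma/q^2). \tag{13}
$$

The bound on $Q$ in (C1) therefore persists with a fixed constant. Also, the off-diagonal entries of $G,H$ change by at most $C_2\gamma/q^2$ per iteration. Apply Lemma 7 in each iteration with $\gamma$ equal to twice the current off-diagonal bound. After $k\le\bar\tau q^2$ iterations, that bound is

$$
C_1\gamma_0(1+2C_2/q^2)^k=O(\gamma_0)=o(1/q).
$$

From the second iteration on, (10), (13) and $g_{ii}h_{ii}=1+O(q^{-2})$ give

$$
\log g_{ii}^+-\log g_{ii}=\frac{\varphi_0(g_{ii})+o(1)}{\sigma_iq^2}.
$$

Gronwall's inequality yields $g_{ii}^2=\omega_i(k/q^2)+o(1)$. This keeps the diagonal entries strictly inside the interval in (C1) and closes the induction. Moreover, $w_k^{(i)}=g_{ii}/h_{ii}+o(1)$. Finally,

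$$
q^2AB^T-UV^T=q^2AQB^T-qAGE'^T-qEH^TB^T-EE'^T .
$$

The outer terms have Frobenius norm $O(\sqrt{mn})$. The middle terms are asymptotically orthogonal by (C3), and (11) gives their norms. This proves (12).

*Regime (I).* Let $\tilde u_k^{(i)},\tilde v_k^{(i)}$ be the rank-one iterates for $q^2a^{(i)}(b^{(i)})^T$, where $a^{(i)},b^{(i)}$ are the $i$th columns of $A,B$. Theorem 1 and its proof apply along every sequence with $\kappa=0$, and hence in the iterated limit. We may therefore restrict to the event that these iterates are admissible, with scales $t_k,s_k$ in a compact subset of $(0,\infty)$. Now fix a large $q$ and let $n\to\infty$.

By induction on (2), $\tilde u_k^{(i)}=f(a^{(i)})$ for a data-dependent function $f$ that is odd, nondecreasing and bounded by $\beta$. Sign symmetry gives $\mathbb Ef(\mathsf a_i)g(\mathsf a_j)=0$ for $i\ne j$, every bounded odd $f$ and every bounded $g$. The bivariate Glivenko–Cantelli theorem gives convergence of the empirical averages, uniformly over monotone $f,g$ with a common bound. Thus all inner products between columns of $A$ or $\tilde U_k$ with different component indices are $o(n)$, also across iterations. The same holds for $B$ and $\tilde V_k$.

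We claim that the true and rank-one iterates differ in $o(n)$ entries. Suppose this holds before an update. By the preceding paragraph and $\|W\|=o(n)$, the two vectors to be rounded differ by $o(\sqrt n)$ in norm. The rank-one vector is an increasing function of $a^{(i)}$, with difference quotients bounded below. So at most a fraction $O(\eta)+o(1)$ of its entries lie within $\eta$ of $\mathbb Z+\frac12$. Letting $\eta\to0$ proves the claim after the update. The same argument covers the updates of $V$ and the initialization.

For fixed $q$ there are finitely many updates, and all entries are bounded. Hence the balances agree asymptotically with the rank-one balances. The rank-one residuals are asymptotically orthogonal, so their distortions add. Theorem 1 now gives (12). ∎

When $\lambda_u=\lambda_v=0$, the flow is explicit:

$$
\frac{1-\omega_i(\tau)}{1+\omega_i(\tau)}=\frac{\sqrt r-1}{\sqrt r+1}\,e^{-\tau/(3\sigma_i)}. \tag{14}
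$$

In particular, weaker components become balanced sooner.

## IV. Application to quantized image compression

We measure the size of the compressed data by the ideal columnwise code length

$$
R_k=\sum_{i=1}^d\big(m\,\mathcal H(u_k^{(i)})+n\,\mathcal H(v_k^{(i)})\big),
$$

where $\mathcal H$ is the empirical entropy of the entries. Let $\mathfrak h$ denote differential entropy. The next lemma shows that the drift increases the code length, because it refines $m$ entries while coarsening only $n$.

**Lemma 8.** In the settings and time ranges of Theorems 1 and 2,

$$
R_k=(m+n)d\log q+\frac{m-n}2\sum_i\log w_k^{(i)}+\sum_i\big(m\,\mathfrak h(\mathsf a_i)+n\,\mathfrak h(\mathsf b_i)\big)+o(n).
$$

*Proof.* Consider Theorem 1, with the original signs restored, or regime (P). Outside $o(m/q)$ rows, we have $u_k^{(i)}=\operatorname{round}(tqa^{(i)}+\rho)$, with $\|\rho\|_\infty=o(1)$ and $t^2=w_k^{(i)}+o(1)$. Let $p_i$ be the density of $\mathsf a_i$. By Lemma 2 and $q\varepsilon^2\to0$, each integer $j$ has frequency $(p_i(j/(tq))+o(1))/(tq)$, uniformly in $j$. Only $O(q)$ values occur, so a Riemann sum gives

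$$
\mathcal H(u_k^{(i)})=\log(tq)+\mathfrak h(\mathsf a_i)+o(1).
$$

The same holds for $v_k^{(i)}$, with $1/t$ in place of $t$. In regime (I), the alphabet is fixed as $n\to\infty$, so changing $o(n)$ entries changes each entropy by $o(1)$. ∎

To compare methods at equal bit rate, we use as a baseline the rounded SVD of $\theta^2Y$, whose product is divided by $\theta^2$ on decoding. Fix $\tau>0$ and $k=\lfloor\tau q^2\rfloor$. Let $\bar w_i$ be the limit of $w_k^{(i)}$ given by Theorem 1 or 2. Choose the constant $\theta$ so that the baseline has code length $R_k+o(n)$. Let $\Lambda(\tau)$ be the limiting ratio of $D_k$ to the distortion of this baseline.

**Theorem 3.** In the settings of Theorems 1 and 2, the limit of $(R_k-R_0)/n$ is nonnegative and nonincreasing in $\lambda_u$ and $\lambda_v$. Moreover,

$$
\Lambda(\tau)=\prod_{i=1}^d\Big(\frac{\bar w_i}{\omega_0}\Big)^{\frac{r-1}{d(r+1)}}\cdot\frac{\sum_i\sigma_i(\bar w_i+1/\bar w_i)}{(\omega_0+1/\omega_0)\sum_i\sigma_i}. \tag{15}
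$$

In particular:

(i) If $\lambda_u=\lambda_v=0$, and $\kappa=0$ in the case of Theorem 1, then $\Lambda(\tau)>1$ for every $\tau>0$, and

$$
\lim_{\tau\to\infty}\Lambda(\tau)=\frac{2\,r^{r/(r+1)}}{r+1}.
$$

(ii) If $6(\lambda_u\bar a_i\,r^{1/4}+\lambda_v\bar b_i\,r^{3/4})\ge(r-1)\sigma_i$ for every $i$, then $\Lambda\equiv1$.

(iii) For $d=1$, $\Lambda(\tau)$ is nonincreasing in $\lambda_u$ and $\lambda_v$.

*Proof.* We have $\bar w_i\ge\omega_0$. Each $\bar w_i$ is nonincreasing in $\lambda_u,\lambda_v$, by comparison of scalar differential equations and by (6). Lemma 8 gives the first statement.

Apply Lemma 8 and the distortion formulas at $k=0$, with $\theta q$ in place of $q$. The baseline has code length $R_0+(m+n)d\log\theta+o(n)$ and, after decoding, distortion $(1+o(1))D_0/\theta^2$. Equating code lengths shows that $\theta^2$ is the product in (15), which proves that formula.

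Put $f(w)=(w+1/w)/(\omega_0+1/\omega_0)$ and $\ell(w)=(w/\omega_0)^{(r-1)/(r+1)}f(w)$. Then $\ell(\omega_0)=1$ and

$$
(\log\ell)'(w)=\frac{2(rw^2-1)}{(r+1)w(w^2+1)}>0\qquad\text{for }w>\omega_0 .
$$

This proves (iii). In case (i), formula (14) gives $\omega_0<\bar w_1\le\dots\le\bar w_d<1$. Thus $\sigma_i$ and $f(\bar w_i)$ are ordered in the same way. Chebyshev's sum inequality and the arithmetic–geometric mean inequality give

$$
\Lambda(\tau)\ge\prod_i\ell(\bar w_i)^{1/d}>1.
$$

As $\tau\to\infty$, all $\bar w_i\to1$, and $\Lambda\to\ell(1)=2r^{r/(r+1)}/(r+1)$. Finally, the condition in (ii) says that $\Phi_i(\omega_0)\le0$, so $\bar w_i=\omega_0$ for all $i$. ∎

**Remark 1.** (i) The luminance matrix of a $768\times512$ image with $8\times8$ patches has aspect ratio $r=96$. For this ratio, the full unregularized flow divides the distortion by $(r+1)/(2\sqrt r)\approx4.95$. At equal bit rate, however, it multiplies the distortion by about $1.89$, a loss of $2.8$ dB.

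(ii) Our results concern fine alphabets, an inactive box and a spectrally small perturbation $W$. The experiments of [1], [2] use five-bit alphabets, $n=64$ and natural images. There the iterations can also repair clipping and coarse rounding, and we do not claim to predict the measured gains. The sharp threshold (9) is proved only in rank one.

## V. Conclusions

We have derived the scaling limit of regularized coordinate minimization for quantized matrix factorization. Rounding drives the two factors toward entries of equal size, which lowers the distortion and raises the entropy. The proximal term resists this motion as dry friction, and in our model this is how it lowers the bit rate. In rank one we have also found the exact stopping point and the sharp size threshold for motion. Whether that threshold holds componentwise in higher rank remains open.

## References

[1] D. Lupu, G. T. Samoila, A. M. Florea and I. Necoara. Regularized coordinate minimization for nonconvex composite optimization with application to quantized image compression. arXiv:2609.06260, 2026.

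[2] P. Ashtari, P. Behmandpoor, F. Nateghi Haredasht, J. H. Chen, P. Patrinos and S. Van Huffel. Quantization-aware matrix factorization for low bit rate image compression. arXiv:2408.12691, 2024.

[3] J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146, 2014.

[4] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi and S. Seal. A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641, 2026.

[5] R. Gribonval, T. Mary and E. Riccietti. Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations. Preprint, 2023.

[6] J. E. Cohen and V. Leplat. Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517, 2024.

[7] L. Ziyin, H. Li and M. Ueda. Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671, 2023.

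[8] R. Abeyaratne, C. Chu and R. D. James. Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. *Philosophical Magazine A*, 73, 1996.

[9] A. Braides, M. S. Gelli and M. Novaga. Motion and pinning of discrete interfaces. *Archive for Rational Mechanics and Analysis*, 195, 2010.

[10] M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

[11] R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory*, 44, 1998.

[12] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45, 2017.

[13] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 1962.
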